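# A Short Proof that Abstraction Sampling is Unbiased

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction Sampling estimates the partition function of a discrete graphical model from a randomly pruned and reweighted search tree. We give a short proof of its main guarantee, unbiasedness, for both OR and AND/OR trees. The estimate is the exact value of the unpruned tree under random costs, and each pruning step preserves the expected cost of every individual configuration. The argument needs two conditions, both met by the original algorithm: competing nodes belong to the same variable, and a node on a configuration of positive cost has a positive chance of being kept. The abstraction does not have to be proper.

## 1 INTRODUCTION

Suppose that a search tree is too large to traverse and we need the total cost of its solutions. We can keep the search small by letting similar nodes compete: a coin flip picks one, the other is dropped, and the survivor's weight is raised to compensate. *Abstraction Sampling* (AS) [Broka *et al.*, 2018] applies this idea to the AND/OR search tree of a graphical model. Its main theorem says that the resulting estimate of the partition function is unbiased. The apparent obstacle to a proof is that AND nodes multiply estimates from different branches, and these estimates can be dependent.

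The scheme descends from the tree estimators of [Knuth, 1975] and [Chen, 1992]. Broka *et al.* prove unbiasedness by following a recursively defined estimate as the sampled tree grows. They handle the products by restricting attention to *proper* abstractions. Later, [Kask *et al.*, 2020] introduced an algorithm that avoids this restriction, and [Pezeshki *et al.*, 2024] developed further abstractions for it.

We instead follow one configuration at a time. Showing that each term of a sum has the right expectation is the method of [Horvitz and Thompson, 1952]. It has recently been used for other samplers: for words of a grammar or circuit in [Vatsa and Eiers, 2026, Lemma 4.1], along derivation trees in [de Colnet and Meel, 2027], and for pruned sets of prefixes in [Snæbjarnarson *et al.*, 2026, Theorem 3.3]. We rely on none of these results.

**Our Contributions.** We prove the unbiasedness theorem of Broka *et al.* (their Theorem 3, restated as Theorems 6 and 7) from the distributive law and one observation: a configuration passes through at most one of two nodes of the same variable. For competitions between such nodes, the proof allows any order of expansion and any probabilities that give a positive chance to nodes on configurations of positive cost. It also shows that the original algorithm stays unbiased when its properness test is removed. That properness can be avoided by a different algorithm is due to Kask *et al.* We did not have access to their proof, so our step-by-step comparison is with Broka *et al.* only.

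## 2 BACKGROUND

A graphical model has finitely many variables with finite domains, and nonnegative factors $\psi_\alpha$. Its partition function is $Z=\sum_x\prod_\alpha\psi_\alpha(x_\alpha)$. A *pseudo tree* is a rooted tree on the variables in which the scope of each factor lies on one root-to-leaf path.

**AND/OR search spaces.** A pseudo tree determines an AND/OR search tree $T$ [Dechter and Mateescu, 2007]. Below, "node" means AND node. A node $s$ of variable $X$ is an assignment to the pseudo-tree path ending at $X$. For each child $Y$ of $X$, it has an OR child, beneath which lies the set $ch_Y(s)$ of extensions of $s$ by a value of $Y$. We call $s$ the *AND parent* of these extensions. The root $r$ is the empty assignment, and its child variable is the root of the pseudo tree. The cost $c(s)$ is the product of the factors that first become fully assigned at $s$. An OR tree is the case where the pseudo tree is a chain.

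DEFINITION **1 (solution subtree)** *A solution subtree is a set of nodes built by starting from $r$ and, for every node $s$ taken and every child variable $Y$ of $s$, taking one member of $ch_Y(s)$.*

A solution subtree $x$ contains **exactly one node of each variable**, and we identify it with the configuration it specifies. For any cost function $b$ on the nodes, write $b(x)=\prod_{s\in x}b(s)$. Then $Z=\sum_x c(x)$.

**Values.** Define

$$V_b(s)=b(s)\prod_Y\ \sum_{s'\in ch_Y(s)}V_b(s'), \tag{1}$$

where $Y$ ranges over the child variables of $s$. Empty products are 1 and empty sums are 0. Multiplying out (1) selects one member of each $ch_Y(s)$, just as Definition 1 does. Repeating this down to the leaves gives

$$V_b(r)=\sum_x b(x). \tag{2}$$

We write $g(s)$ for the product of the costs $c$ on the path from $r$ to $s$, and $Z(s)=\prod_Y\sum_{s'\in ch_Y(s)}V_c(s')$ for the partition function below $s$.

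## 3 ABSTRACTION SAMPLING

**A Motivating Example.** Let a binary variable $B$ have two children $A$ and $C$, each with a single value. Both $B$ nodes cost 1. The nodes of $A$ and $C$ cost 2 and 5 under $B=0$, and 3 and 7 under $B=1$. Thus $Z=10+21=31$.

Keep one of the two $A$ nodes by a fair coin, and likewise one of the two $C$ nodes. Double the costs of the survivors and set the other two costs to zero. The four equally likely values of the tree are $40,0,0,84$, with mean 31. More is true: the first configuration has mean cost $40/4=10$ and the second has $84/4=21$. Each is correct on its own.

### 3.1 THE ALGORITHM

AS grows a subtree $\tilde T$, called a *probe*. The list OPEN holds its unexpanded nodes. An abstraction decides which nodes are *rivals*, meaning that only one of them is to be kept.

**Algorithm 1: Abstraction Sampling, one probe**

```
 1: T̃ ← {r};  OPEN ← {r};  w(r) ← 1
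 2: while OPEN is not empty do
 3:     remove a node s from OPEN
 4:     for each child variable Y of s and each u in ch_Y(s) do
 5:         add u to T̃ and to OPEN, with w(u) ← w(s)
 6:         if OPEN contains a rival v ≠ u of u then          (merge)
 7:             choose p_u, p_v ≥ 0 with p_u + p_v = 1
 8:             draw the winner k from {u, v} with probability p_k
 9:             w(k) ← w(k)/p_k
10:             delete the loser from T̃ and from OPEN
11: return Ẑ = Ẑ(r), computed by (3)
```

The choices in lines 3, 6 and 7 may depend on everything that has happened so far.

Let $\rho(s)$ be $w(s)$ divided by the weight of the AND parent of $s$, with $\rho(r)=1$. An expanded node is never reweighted. So $\rho(s)$ starts at 1 and changes only when $s$ wins a merge, which divides it by $p_s$. The estimate is computed on the final probe by

$$\hat Z(s)=\rho(s)\,c(s)\prod_Y\ \sum_{s'\in ch_Y(s)\cap\tilde T}\hat Z(s'). \tag{3}$$

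The supplementary materials match this description to the pseudo-code of Broka *et al.*, whose printed estimator needs a correction to its weight factors.

### 3.2 VALID MERGES

DEFINITION **2 (valid merge)** *A merge of $u$ and $v$ is valid if*

*(A) $u$ and $v$ belong to the same variable, and*

*(B) $p_k>0$ for each $k\in\{u,v\}$ that lies on a solution subtree $x$ with $c(x)>0$.*

All merges in the original algorithm are valid. There, rivals have the same value under an abstraction function $a$, and nodes of different variables are required to have different values. This gives (A). *Properness* is the further requirement that rivals share their ancestor node at the nearest branching variable above them.

Condition (B) holds for any probabilities strictly between 0 and 1. It also holds for the original choice $p_k\propto w(k)g(k)h(k)$, where $h(k)\ge Z(k)$, even if some factors vanish. Indeed, if $k\in x$ and $c(x)>0$, then $g(k)$ and $Z(k)$ are positive, and $w(k)\ge1$ always. If both scores are zero, any probabilities may be used.

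## 4 PROPERTIES

THEOREM **1 (unbiasedness)** *Let $T$ be an OR or AND/OR search tree of a graphical model. If every merge in Algorithm 1 is valid, then $E[\hat Z]=Z$. In particular, this holds for the algorithm of Broka et al., with or without its properness test.*

*Proof.* Leave $T$ intact and record the run in a cost function:

$$b(s)=\begin{cases}c(s)&\text{if $s$ has not been generated,}\\ \rho(s)\,c(s)&\text{if $s\in\tilde T$,}\\ 0&\text{if $s$ has been deleted.}\end{cases}$$

Initially $b=c$. Only merges change $b$: the winner's cost is divided by its probability, and the loser's becomes 0.

At termination every $s\in\tilde T$ has been expanded, so each member of $ch_Y(s)$ either lies in $\tilde T$ or has $V_b=0$. Hence (3) and (1) agree on $\tilde T$, and (2) gives

$$\hat Z=\sum_x b(x).$$

It remains to show that $E[b(x)]=c(x)$ for each $x$. If $c(x)=0$, then $b(x)$ is always 0. Otherwise, consider a merge of $u$ and $v$, and condition on the run up to its draw. By (A), $x$ contains at most one of the two nodes. If it contains neither, $b(x)$ does not change. If it contains $u$, say, then $p_u>0$ by (B), and the new value of $b(x)$ has expectation

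$$p_u\cdot\frac{b(x)}{p_u}+(1-p_u)\cdot0=b(x).$$

So each merge preserves the expectation of $b(x)$. There are at most $|T|$ merges, since each deletes a node. Therefore $E[b(x)]$ equals the initial value $c(x)$. □

An abstraction drawn at random before the run is covered by conditioning on it.

**Comparison with the original proof.** Between expansions, $\sum_x b(x)$ equals the intermediate estimator of Broka *et al.*, and the idea of preserving its expectation step by step is theirs. They work with the whole quantity, defined recursively on the changing probe. After checking that expansions leave it unchanged, they analyze a merge in four steps:

1. Find a common ancestor of the rivals.
2. Use properness to reduce the probe below that ancestor to an OR tree.
3. Expand the ancestor's estimate into paths and average the two outcomes.
4. Carry the result back up to the root.

For a single term $b(x)$ of the fixed tree, these four steps are replaced by the one-line average above. Dependence between branches does no harm, because each draw changes at most one factor of that term.

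## 5 ON PROPERNESS AND OTHER PRUNING RULES

The merges in the motivating example are valid but not proper, because the rivals lie under different values of $B$. Half of the probes there contain no full solution subtree. Broka *et al.* imposed properness out of concern that partial solutions would bias the estimate. In (3) a partial solution meets an empty sum and contributes 0. Such probes waste effort, but the mean is still correct.

Condition (A), on the other hand, cannot simply be dropped. Take a model in which every variable has one value and every cost is 1, so that $Z=1$. Merging two sibling variables' nodes destroys the only solution subtree, and $\hat Z=0$ with certainty.

The proof does not depend on nodes competing in pairs.

THEOREM **2 (general pruning)** *Start with $b=c$ and perform a bounded number of steps. Each step chooses a set $S$ of nodes of one variable, possibly depending on the past, and multiplies each $b(s)$, $s\in S$, by a random factor $\xi_s\ge0$. Suppose that $E[\xi_s\mid\text{past}]=1$ whenever $s$ lies on a solution subtree whose current cost is positive. Then the final costs satisfy $E[V_b(r)]=Z$.*

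The factors within a step may be arbitrarily dependent. For example, one may partition $S$ adaptively into abstract states, select one representative of each state using positive probabilities, and divide its weight by its probability. Selection steps of this kind are used in [Pezeshki *et al.*, 2024]. The proof is in the supplementary materials.

## 6 CONCLUSION

A probe can be viewed as the full search tree with randomly altered costs. A valid merge touches at most one node of any configuration and preserves that configuration's expected cost. Unbiasedness follows by summing over configurations. The argument concerns only the mean: how the abstraction, the expansion order and properness affect the variance is a separate question.

## References

[Broka *et al.*, 2018] F. Broka, R. Dechter, A. Ihler, and K. Kask. Abstraction sampling in graphical models. In *Proceedings of UAI*, 2018. With supplementary materials.

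[Chen, 1992] P.-C. Chen. Heuristic sampling: A method for predicting the performance of tree searching programs. *SIAM Journal on Computing*, 21:295–315, 1992.

[de Colnet and Meel, 2027] A. de Colnet and K. S. Meel. Towards practical FPRAS for #DNNF. arXiv:2612.46284.

[Dechter and Mateescu, 2007] R. Dechter and R. Mateescu. AND/OR search spaces for graphical models. *Artificial Intelligence*, 171(2-3):73–106, 2007.

[Horvitz and Thompson, 1952] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

[Kask *et al.*, 2020] K. Kask, B. Pezeshki, F. Broka, A. Ihler, and R. Dechter. Scaling up AND/OR abstraction sampling. In *Proceedings of IJCAI*, pages 4266–4274, 2020.

[Knuth, 1975] D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29:121–136, 1975.

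[Pezeshki *et al.*, 2024] B. Pezeshki, K. Kask, A. Ihler, and R. Dechter. Value-based abstraction functions for abstraction sampling. In *Proceedings of UAI*, PMLR 244:2861–2901, 2024.

[Snæbjarnarson *et al.*, 2026] V. Snæbjarnarson, S. Kiegeland, M. de Prada Corral, R. Cotterell, and T. Vieira. Stochastic estimation of transduced language models. arXiv:2608.27428.

[Vatsa and Eiers, 2026] A. Vatsa and W. Eiers. A simple unbiased estimator for #CFG and #DNNF. arXiv:2612.23540.

## SUPPLEMENTARY MATERIALS - THE ORIGINAL PSEUDO-CODE

Here "their" refers to [Broka *et al.*, 2018].

**Their Algorithm 1 (OR trees).** This adds up $w(s)g(s)$ over the leaves $s$ of $T$ that remain in the probe. In an OR tree, (3) expands into a sum over the same leaves. Along the path to $s$, the costs multiply to $g(s)$ and the ratios $\rho$ telescope to $w(s)$. The two outputs are therefore equal.

**Their Algorithm 2 (AND/OR trees).** This looks for a rival in all of $\tilde T$, whereas we look in OPEN. The two searches are equivalent. Their algorithm expands a node with the smallest value of $a$, and $a$ strictly increases from a node to its descendants. So nodes are expanded in nondecreasing order of $a$, and a new node has a larger value than every node expanded so far. Any rival it has in $\tilde T$ is thus still in OPEN.

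**Their Algorithm 3 (the estimator).** As printed, this multiplies a leaf by $w(s)$ and an internal node by $w(s)/w(parent(s))$. The factor must be $\rho(s)$, the ratio to the AND parent's weight, in both cases. Otherwise inherited weight is counted twice.

For example, take a binary variable followed by a single-valued one, with all costs 1, and merge the first two nodes by a fair coin. The printed rule returns 4, while $Z=2$. Equation (3) returns 2, as does their Algorithm 1. Equation (3) is also the estimator that their proof analyzes, since in that proof each node's weight starts at 1 and enters as a factor once.

## SUPPLEMENTARY MATERIALS - PROOF OF THEOREM 2

*Proof.* Fix a solution subtree $x$ and a step, and condition on the past. If $b(x)=0$ or $x\cap S=\emptyset$, then $b(x)$ does not change. Otherwise $x\cap S$ is a single node $s$, and $b(x)$ is multiplied by $\xi_s$, whose conditional mean is 1. The number of steps is bounded, so the final cost satisfies $E[b(x)]=c(x)$. Summing over $x$ and applying (2) gives $E[V_b(r)]=Z$. □
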